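\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Cheap Evidence and Equilibrium Selection\\ in Discretionary Disclosure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender covertly buys evidence and may pay a fee to disclose it. For a strictly log-concave prior and a cost that is separable in posterior means, Whitmeyer and Zhang (2022) show that equilibria exist and approach the Pareto-worst free-learning equilibrium as evidence becomes cheap. We prove existence, allowing a lottery over two tests, for every prior with bounded support and every lower semicontinuous cost that strictly increases with information. For atomless full-support priors and non-prohibitive fees, we determine exactly which sets of outcomes can be the set of limits as costs vanish. In that setting, all costs select the Pareto-worst equilibrium if and only if the free-learning disclosure cutoff is unique. For log-concave priors with density bounded above and away from zero, convergence is uniform in the fee, at a sharp square-root rate.
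\end{abstract}

\noindent\textbf{\textit{Keywords:}} Evidence Acquisition, Verifiable Disclosure, Equilibrium Selection\\
\textbf{\textit{JEL Classifications:}} C72; D82; D83

\section{Introduction}

We consider a sender who privately pays for evidence about a state, sees the result, and decides whether to pay a fee to have it certified to a receiver. A manager who commissions an appraisal and then chooses whether to have it audited and published is in this position. \citet{WZ}, henceforth WZ, introduced this game with flexible evidence. They show that an equilibrium exists (their Theorem 4.4) and that equilibria converge to the Pareto-worst equilibrium of the free-evidence game as the cost of evidence vanishes (their Theorem 5.2).

Both theorems rest on two assumptions. The prior has a positive density and a strictly log-concave distribution function, which excludes discrete priors and many mixtures of populations. The cost is the expectation of a convex function of the posterior mean, which excludes mutual information, setup costs, and technologies under which some tests are infeasible.

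We drop both assumptions and ask three questions. Does an equilibrium still exist? What does cheap evidence select? How cheap must evidence be for the limit to be a good prediction?

An equilibrium exists for every prior with bounded support and every lower semicontinuous cost that strictly increases with information (Theorem \ref{exist}). The sender needs at most two pass/fail tests, and one suffices if the cost is convex.

Our main result, Theorem \ref{select}, answers the second question. Suppose the prior is atomless with full support on $[0,1]$, and the fee $\gamma$ is less than $1-\E[\theta]$. When evidence is free, the equilibrium disclosure cutoffs are the zeros of
\[s-\E[\theta\mid\theta\le s]-\gamma .\]
As costs vanish, every limit is a pass/fail test at one of these cutoffs. A set of cutoffs is the set of limits for some vanishing costs \emph{if and only if} it is closed and meets every interval across which this function changes sign. Consequently, WZ's conclusion holds for all costs exactly when the cutoff is unique. If the sign changes more than once, it fails for all costs. We give a prior with a two-step density for which two limits always survive that both players strictly prefer to the Pareto-worst equilibrium.

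The ``if'' direction requires a cost that removes the unwanted cutoffs and keeps the others, even those that an arbitrarily small perturbation could destroy. We start from a cost that charges each posterior mean the reciprocal of the largest probability with which it can be generated. This cost is strictly convex, so it penalizes fine evidence. Yet it gives all threshold tests the same price, so it does not move the threshold. An explicit perturbation then moves the threshold in any prescribed pattern. When the density is continuous and positive, the resulting cost lies in WZ's own class.

For the third question, let the prior be log-concave, with density bounded above and away from zero. If costly learning lowers the sender's best-reply payoff by at most $\eps$, then every equilibrium is within $M\sqrt{\eps}$ of the Pareto-worst outcome (Theorem \ref{rate}). The constant $M$ is explicit and depends on neither the fee nor the cost, and the exponent cannot be improved. Under WZ's assumptions and a fixed non-prohibitive fee, we also show that the equilibrium outcome is unique once evidence is cheap, and that it converges at a linear rate (Corollary \ref{unique}).

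After reviewing the literature, we set out the model in Section \ref{model} and solve the free-evidence game in Section \ref{bench}. Section \ref{main} treats costly evidence, Section \ref{limit} treats the limit, and Section \ref{discus} discusses consequences and limitations. The equilibrium concept is in Appendix \ref{eqdef} and the proofs are in Appendix \ref{proofs}.

\subsection{Related Work}

The closest paper is WZ, which builds on \citet{verr}. The game, the observation that costly evidence is binary, and the selection question are theirs. They also report extensions to costs that depend on finitely many posterior moments and to the model of \citet{dye}. Our example for the sharpness of the rate starts from their uniform-quadratic example. Our proofs do not invoke their results.

\citet{RRS} obtain selection of the worst free-learning equilibrium in bilateral trade, for smooth costs. \citet{MY} use vanishing information costs to select equilibria in coordination games. \citet{DR} study finite games with general strictly monotone costs, and characterize the outcomes that are limits for \emph{some} sequence of technologies. We work in one game, with a continuum of actions, and characterize the entire set of limits that a single sequence of costs can produce. This also identifies the outcomes that no cost can eliminate. The principle behind Lemma \ref{coarse}, that nobody pays for information she will not use, appears in WZ, \citet{DR}, and \citet{pei}.

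\citet{DKS} and \citet{shishkin} study test design before disclosure when finer tests are no more expensive. With exogenous evidence, log-concavity is the standard route to a unique cutoff \citep{BB}, and \citet{BCH} give a mixture prior with three equilibria. The idea that a sign change survives perturbation is the elementary case of the stability arguments in \citet{KM}.

\section{The Model}\label{model}

A sender (she) and a receiver (he) share a prior cdf $F$, with mean $\mu$, over a state $\theta\in[0,1]$. We assume only that $0$ and $1$ lie in the support. For a nondegenerate prior with bounded support, this is a normalization. Play proceeds as in WZ's covert game.
\begin{enumerate}[noitemsep]
\item The sender privately chooses a signal $\pi\colon[0,1]\to\Delta(X)$, with $X$ a compact metric space, and pays $C(\pi)\in[0,\infty]$.
\item She sees its realization, which has some posterior mean $x$. She either pays a fee $\gamma>0$ to certify $x$ or stays silent.
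\item The receiver chooses $a\in[0,1]$ and obtains $-(a-\theta)^2$. The sender obtains $a$ less what she has paid.
\end{enumerate}

Let $G_\pi$ be the distribution of $x$. A \textbf{test} is a measurable $q\colon[0,1]\to[0,1]$, viewed as the binary signal that reports ``fail'' with probability $q(\theta)$. The \textbf{threshold test} at $t$ is $\one_t(\theta)=\one\{\theta\le t\}$. We identify signals that agree $F$-almost everywhere and write $\|q\|=\E|q(\theta)|$. The set of tests is compact and metrizable in the weak$^*$ topology of $L^\infty(F)$.

A cost is \textbf{admissible} if it has two properties.
\begin{enumerate}[label=(A\arabic*),noitemsep]
\item Uninformative signals are free. If $\pi'$ is a garbling of $\pi$, then $C(\pi')\le C(\pi)$, strictly if $C(\pi)<\infty$ and $G_{\pi'}\ne G_\pi$.
\item The restriction of $C$ to tests is weak$^*$ lower semicontinuous.
\end{enumerate}
It is \textbf{convex} if running $\pi$ with probability $\lambda$ and $\pi'$ otherwise, and seeing which was run, costs at most $\lambda C(\pi)+(1-\lambda)C(\pi')$. It is \textbf{separable} if
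\[C(\pi)=\kappa\int c\,dG_\pi,\]
where $\kappa>0$ and $c$ is strictly convex, continuous on $[0,1]$, differentiable on $(0,1)$, and zero at $\mu$. WZ use separable costs with $c$ twice differentiable. Separable costs and mutual information are admissible and convex. They remain admissible if we add a setup charge whenever the cost is positive, or make the cost infinite above some level.

The receiver answers a certificate $x$ with $a=x$. Let $\alpha$ be his action after silence, and call $s=\alpha+\gamma$ the \textbf{cutoff}. A \textbf{plan} is a signal together with a certification rule. Its test is $q(\theta)=\Pr(\text{silence}\mid\theta)$. To ``use'' a test means to acquire it and certify exactly when it is passed. Define
\[I(s)=\E[(s-\theta)^+]=\int_0^sF(u)\,du,\qquad R_s(q)=I(s)-\E[(s-\theta)q]=\E\big[|s-\theta|\,|q-\one_s|\big].\]
Thus $R_s(q)\ge0$ is the sender's loss from mistaken certification decisions. It is affine in $q$ and $1$-Lipschitz in $s$. A plan with signal $\pi$ and test $q$ earns
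\begin{equation}\label{payoff}
\alpha\E[q]+\E[(\theta-\gamma)(1-q)]-C(\pi)=\mu-\gamma+I(s)-R_s(q)-C(\pi).
\end{equation}
The sender may randomize over finitely many plans. In equilibrium each of them maximizes \eqref{payoff}, and their average test $\bar q$ satisfies Bayes' rule, $\E[(\theta-\alpha)\bar q]=0$. Equivalently,
\begin{equation}\label{bayes}
\gamma\,\E[\bar q]=I(s)-R_s(\bar q).
\end{equation}

An \textbf{outcome} is the joint law of the state, the certification decision, and the action. The distance $d(O,O')$ between outcomes is the infimum of $\Pr(\text{decisions differ})+\E|a-a'|$ over couplings with a common state. The receiver's payoff is $2$-Lipschitz in $d$.

Finally, we measure the size of a cost by its \textbf{friction},
\[\eps(C)=\sup_s\ \min_q\ \{R_s(q)+C(q)\}.\]
This is the largest amount by which the cost lowers the sender's best-reply payoff. A sequence of admissible costs is \textbf{vanishing} if $\eps(C_n)\to0$. For $\kappa$ times mutual information, the friction is at most $\kappa\log2$. More generally, $\eps(\kappa C)\to0$ as $\kappa\downarrow0$ whenever the tests of finite cost are $\|\cdot\|$-dense.\footnote{The minimum is zero for $s\notin(0,1)$, tends to zero for each $s$ by density, and is $1$-Lipschitz in $s$. Hence it tends to zero uniformly.} In particular, threshold tests themselves may be infeasible.

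\section{Costless Evidence Benchmark}\label{bench}

Let $C\equiv0$, and call the resulting equilibria \textbf{free-learning} equilibria. One is \textbf{Pareto-worst} if no other gives either player less. For $s>0$ put
\[\xi(s)=s-\E[\theta\mid\theta\le s]=\frac{I(s)}{F(s)},\qquad Z=\{s>0:\gamma F(s-)\le I(s)\le\gamma F(s)\}.\]
If $F$ is atomless, then $Z=\{s:\xi(s)=\gamma\}$. For $s\in Z$, let $q_s$ be the test that fails the states below $s$, passes those above, and splits any atom at $s$ so that $\E[q_s]=I(s)/\gamma$. In the \textbf{coarse outcome} $O_s$, the sender uses $q_s$ and $\alpha=s-\gamma$.

\begin{proposition}\label{free}
The set of free-learning cutoffs is $Z$, a nonempty compact subset of $[\gamma,\mu+\gamma]$. For $s\in Z$, $O_s$ is a free-learning outcome. Every free-learning equilibrium with cutoff $s$ gives the sender $\mu-\gamma+I(s)$ and informs the receiver at least as well as $O_s$ in the Blackwell order. If $F$ is log-concave with density $f$, then
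\begin{equation}\label{slope}
\xi'(t)\ge\exp\big(-tf(t)/F(t)\big)\quad\text{for almost every }t\in(0,1),
\end{equation}
and $Z$ is a singleton.
\end{proposition}

Free-learning equilibria can therefore differ in two ways: in the cutoff, and in how much is revealed above it. Log-concavity leaves only the second. Whenever $Z=\{s\}$, the outcome $O_s$ is Pareto-worst.

\section{Main Analysis}\label{main}

\subsection{General Costs}

Let $\mathcal B(s)$ be the set of tests that minimize $R_s(q)+C(q)$.

\begin{lemma}\label{coarse}
Let $C$ be admissible. Using any test in $\mathcal B(s)$ is optimal at cutoff $s$. Every optimal plan has its test in $\mathcal B(s)$ and yields the same outcome as using that test. If $C$ is convex, every equilibrium outcome arises in an equilibrium in which the sender uses a single test.
\end{lemma}

The search for an equilibrium is then a one-dimensional problem in $s$.

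\begin{theorem}\label{exist}
For every prior, fee, and admissible cost, there is an equilibrium in which the sender randomizes over at most two tests. If the cost is convex, there is one in which she uses a single test.
\end{theorem}

If $\alpha=0$, silence cannot be overvalued, and if $\alpha=1$, it cannot be undervalued. At some $\alpha$ there are best replies of both kinds, and a lottery over the two makes $\alpha$ correct.

\subsection{Separable Costs}\label{sepsec}

For cheap separable costs we can list all equilibria. Let $F$ be atomless with full support, and let $\gamma<1-\mu$. Write $x_L(t)=\E[\theta\mid\theta\le t]$ and $x_H(t)=\E[\theta\mid\theta>t]$. Let $\ell(y,t)=c(y)+c'(y)(t-y)$ be the tangent to $c$ at $y$, and put
\[h(t)=\ell(x_L(t),t)-\ell(x_H(t),t).\]
Then $\kappa h(t)$ is the marginal cost of raising the failure probability of the threshold test at $t$. Let $T=[\gamma/2,(1+\mu+\gamma)/2]$, which lies in $(0,1)$ and contains $[\gamma,\mu+\gamma]$ in its interior.

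\begin{proposition}\label{separable}
Let $F$ be atomless with full support, let $\gamma<1-\mu$, and let the cost be separable with $c$ fixed. For all sufficiently small $\kappa$, the equilibrium outcomes are exactly those in which the sender uses $\one_t$ and $\alpha=x_L(t)$, where $t\in T$ solves
\begin{equation}\label{star}
\xi(t)+\kappa h(t)=\gamma.
\end{equation}
\end{proposition}

In WZ's model, it follows that multiplicity disappears once evidence is cheap.

\begin{corollary}\label{unique}
Suppose also that $F$ is log-concave with a positive density $f$, and write $Z=\{t^*\}$. For all sufficiently small $\kappa$, the equilibrium outcome is unique and its threshold is $t_\kappa=t^*+O(\kappa)$. If $f$ is continuous at $t^*$, then $t_\kappa=t^*-\kappa h(t^*)/\xi'(t^*)+o(\kappa)$.
\end{corollary}

The next lemma says that convexity of $c$ places no restriction on the sign pattern of $h$.

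\begin{lemma}\label{design}
Let $F$ be atomless with full support, let $\gamma<1-\mu$, and let $g\in C^1[0,1]$ satisfy $|g|,|g'|\le1/4$. There is a strictly convex $c\in C^1[0,1]$ with $c(\mu)=0$ for which $h=g$ on $T$. If $F$ has a continuous positive density, $c$ can be chosen in $C^2[0,1]$.
\end{lemma}

Up to a constant and adjustments near $0$, $\mu$ and $1$, the function is
\begin{equation}\label{gauge}
c_0(x_L(t))=\frac{1+\int_0^tg\,dF}{F(t)},\qquad c_0(x_H(t))=\frac{1+\int_0^1g\,dF}{1-F(t)}.
\end{equation}
Under $c_0$, the threshold test at $t$ costs a constant plus $\int_0^tg\,dF$. The work lies in showing that $c_0$ is strictly convex for every such prior.

\section{Selecting Among Free-Learning Equilibria}\label{limit}

\subsection{The Set of Limits}

The \textbf{limit set} $L$ of a vanishing sequence $(C_n)$ consists of all limits of equilibrium cutoffs along subsequences. A \textbf{crossing} is an interval $[u,v]$, with $0<u<v$ continuity points of $F$, such that
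\[(\xi(u)-\gamma)(\xi(v)-\gamma)<0.\]
Crossings always exist, since $\xi(s)\le s$ and $\xi(s)=s-\mu$ for $s\ge1$.

\begin{theorem}\label{select}
Fix a prior $F$ and a fee $\gamma>0$.
\begin{enumerate}[label=(\roman*)]
\item For every vanishing sequence, $L$ is a closed subset of $Z$ that meets every crossing. Indeed, each crossing contains an equilibrium cutoff for all large $n$.
\item Take a vanishing sequence, and suppose that $F$ is atomless or that every $C_n$ is convex. If equilibrium cutoffs converge to $s$, then the outcomes converge to $O_s$ and both players' payoffs converge to their free-learning payoffs in $O_s$.
\item Conversely, let $F$ be atomless with full support and let $\gamma<1-\mu$. For every closed $K\subseteq Z$ that meets every crossing, there is a separable cost $\kappa\int c\,dG_\pi$ whose equilibrium outcomes are exactly $\{O_s:s\in K\}$ for all sufficiently small $\kappa$. If $F$ has a continuous positive density, $c$ can be chosen in $C^2[0,1]$.
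\end{enumerate}
\end{theorem}

For atomless priors, then, cheap evidence always removes the detail above the cutoff. It has much less power over the cutoff itself: it can remove a zero at which $\xi$ merely touches $\gamma$, but not an isolated zero at which $\xi$ crosses $\gamma$, in either direction. This gives the exact scope of Pareto-worst selection.

\begin{corollary}\label{iff}
Let $F$ be atomless with full support and let $\gamma<1-\mu$. All equilibria converge to a Pareto-worst free-learning outcome along every vanishing sequence if and only if $\xi(s)=\gamma$ has a unique solution. If $\xi-\gamma$ changes sign more than once, every vanishing sequence has a limit outcome that is not Pareto-worst.
\end{corollary}

For a given separable cost, the surviving cutoffs can be read off from $h$.

\begin{corollary}\label{given}
In the setting of Proposition \ref{separable}, let $\kappa_n\downarrow0$. A point $t\in Z$ belongs to $L$ if and only if $h(t)=0$ or every neighborhood of $t$ contains some $u$ with $(\gamma-\xi(u))h(t)>0$.
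\end{corollary}

\subsection{Step Density Example}

Let the density be $1/5$ on $[0,1/2]$ and $9/5$ on $(1/2,1]$, so that $\mu=7/10$, and let $\gamma=1/6$. Then $\xi(s)=s/2$ for $s\le1/2$, and
\[\xi\left(\tfrac12+y\right)=\frac{1+4y+36y^2}{4+72y}\qquad\text{for }0\le y\le\tfrac12.\]
Hence $Z=\{1/3,5/9,2/3\}$, and $\xi-\gamma$ changes sign at each of these points. The receiver's gain from $O_s$ over no information is the variance of his action, $F(s)(\mu-s+\gamma)^2/(1-F(s))$.
\begin{center}
\begin{tabular}{lccc}
\hline
Cutoff $s$ & $1/3$ & $5/9$ & $2/3$\\
\hline
Probability of silence & $1/15$ & $1/5$ & $2/5$\\
Sender's payoff & $49/90$ & $51/90$ & $54/90$\\
Receiver's gain & $32/1575\approx.020$ & $49/2025\approx.024$ & $2/75\approx.027$\\
\hline
\end{tabular}
\end{center}
By Proposition \ref{free}, $O_{1/3}$ is Pareto-worst. By Theorem \ref{select}, every vanishing sequence also has equilibria converging to $O_{5/9}$ and to $O_{2/3}$, which both players strictly prefer.

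\subsection{The Rate of Convergence}

The next bound holds for every admissible cost, whether or not it is small.

\begin{theorem}\label{rate}
Suppose $F$ has a density with $0<\underline f\le f\le\bar f<\infty$, and that for some $\eta>0$, $\xi(t')-\xi(t)\ge\eta(t'-t)$ whenever $0<t<t'\le1$. For every fee $\gamma>0$ and every admissible $C$, every equilibrium outcome $O$ satisfies
\[d(O,O_{s^*})\le\frac{18\,\bar f^{3/2}}{\eta\,\underline f}\sqrt{\eps(C)},\]
where $s^*=\xi^{-1}(\gamma)$ and $O_{s^*}$ is the Pareto-worst free-learning outcome.

The exponent is sharp. For the uniform prior, $\gamma=1/4$, and each $w\in(0,1/2)$, there is a convex admissible cost with friction at most $w^2/3$ under which every $\one_t$ with $|t-1/2|\le w$ is used in some equilibrium. One of these equilibria has $d(O,O_{1/2})\ge w$.
\end{theorem}

By \eqref{slope}, a log-concave prior with these density bounds satisfies the slope condition with $\eta=\exp(-\bar f/\underline f)$. The second part of the theorem shows that neither the uniqueness nor the linear rate of Corollary \ref{unique} extends to all convex costs.

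\section{Discussion}\label{discus}

WZ ask how a certifier would set her fee. Because Theorem \ref{rate} is uniform in $\gamma$, it answers this question for cheap evidence, under that theorem's assumptions on the prior. Revenue is zero for $\gamma\ge1$. For smaller fees it converges to $\xi(s^*)(1-F(s^*))$, uniformly over fees and equilibria. Thus, whichever equilibria are played, asymptotically revenue-maximizing fees can accumulate only at values $\xi(t)$ with $t$ maximizing $\xi(t)(1-F(t))$.

The method also applies to the friction of \citet{dye} and \citet{JK}. Set $\gamma=0$. Suppose that after paying for her signal, the sender is unable to disclose with probability $\delta\in(0,1)$, independently of everything else. Let $\alpha^*$ be the unique solution of $(1-\delta)I(\alpha)=\delta(\mu-\alpha)$.

\begin{proposition}\label{dyeprop}
In this variant, an equilibrium exists for every prior and admissible cost, and every equilibrium has $0\le\alpha-\alpha^*\le\eps(C)/\delta$. If $F$ is atomless, equilibrium outcomes along any vanishing sequence converge to the outcome of using $\one_{\alpha^*}$, which is the Pareto-worst free-learning outcome.
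\end{proposition}

Some cases remain open. We prove Theorem \ref{select}(iii) only for priors without atoms or gaps. Part (ii) does not cover atoms combined with nonconvex costs, where the sender might randomize over tests that split an atom differently. Finally, the reduction to tests uses the linearity of the sender's payoff in the receiver's action.

\appendix

\section{Equilibrium Definition}\label{eqdef}

A plan is a signal $\pi$ together with a measurable map from its realizations to probabilities of silence. An \textbf{equilibrium} consists of a finitely supported lottery over plans and a number $\alpha\in[0,1]$ such that
\begin{enumerate}[label=(\alph*),noitemsep]
\item the receiver plays $x$ after any certificate $x$, and $\alpha$ after silence;
\item every plan in the lottery maximizes the sender's payoff;
\item $\alpha=\E[\theta\mid\text{silence}]$ if silence has positive probability.
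\end{enumerate}
Condition (c) is equivalent to \eqref{bayes}, which holds trivially when $\bar q=0$. Optimal certification after unchosen signals can be added without affecting outcomes. With a degenerate lottery, this is WZ's covert equilibrium.

\section{Omitted Proofs}\label{proofs}

\subsection{Proposition \ref{free} Proof}
\begin{proof}
With $C\equiv0$, a plan is optimal if and only if $R_s(q)=0$, that is, $q=1$ below $s$ and $q=0$ above $s$. Condition \eqref{bayes} then reads $\gamma\E[\bar q]=I(s)$. It holds if and only if $s\in Z$ and $\bar q=q_s$. For $s\in Z$ we have $\E[q_s]>0$, and $s-\gamma$ is the mean state conditional on failing $q_s$. This mean lies in $[0,\mu]$. So $O_s$ is an equilibrium outcome and $Z\subseteq[\gamma,\mu+\gamma]$.

The set $Z$ is closed because $F(s)$ is upper and $F(s-)$ is lower semicontinuous. It contains any maximizer of $I(s)e^{-s/\gamma}$, since the one-sided derivatives there give $\gamma F(s-)\ge I(s)\ge\gamma F(s)$, and hence equality throughout.

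The sender's payoff follows from \eqref{payoff}. The receiver always sees whether she certifies. That observation is the test $q_s$, which is all he learns in $O_s$.

Let $F$ be log-concave. At almost every $t$, $\log F$ has derivative $\beta=f(t)/F(t)$, and $F(u)\le F(t)e^{-\beta(t-u)}$ for $u\le t$. Integrating gives $\beta I(t)\le F(t)(1-e^{-\beta t})$. Hence $\xi'(t)=1-\beta I(t)/F(t)\ge e^{-\beta t}$. Since $\xi$ is locally absolutely continuous and has slope one beyond $1$, it is strictly increasing.
\end{proof}

\subsection{Lemma \ref{coarse} Proof}
\begin{proof}
The test $q$ of a plan is a garbling of its signal $\pi$, so $C(q)\le C(\pi)$. By \eqref{payoff}, using $q$ is at least as good as the plan. Thus the tests in $\mathcal B(s)$ are optimal, and an optimal plan has $q\in\mathcal B(s)$ and $C(q)=C(\pi)<\infty$. By (A1), $G_q=G_\pi$.

The posterior mean under $q$ is $\E[x\mid\text{decision}]$. It has the same variance as $x$, so it equals $x$ almost surely. The plan and the test therefore have the same outcome.

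If $C$ is convex, merge the plans in an equilibrium lottery into one plan that runs the lottery itself. The outcome is unchanged and the expected cost does not rise. The merged plan is thus optimal, and the preceding argument applies to it.
\end{proof}

\subsection{Theorem \ref{exist} Proof}
We use the following intermediate value property here and below.

\begin{lemma}\label{ivt}
Let $C$ be admissible, and let $z(s,q)$ be jointly continuous (weak$^*$ in $q$) and affine in $q$. Each $\mathcal B(s)$ is nonempty. If $z(u,q)\ge0\ge z(v,q')$ for some $q\in\mathcal B(u)$ and $q'\in\mathcal B(v)$, then $z(s,\bar q)=0$ for some $s$ weakly between $u$ and $v$ and some convex combination $\bar q$ of two tests in $\mathcal B(s)$.
\end{lemma}
\begin{proof}
By (A2), $R_s+C$ is lower semicontinuous on a compact set, so it has a minimizer. If $s_n\to s$, $q_n\in\mathcal B(s_n)$ and $q_n\to q$, then for every test $q''$,
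\[R_s(q)+C(q)\le\liminf\,[R_{s_n}(q_n)+C(q_n)]\le R_s(q'')+C(q'').\]
Thus $\mathcal B$ has a closed graph. Within the closed interval between $u$ and $v$, consider the set of $s$ at which some $q\in\mathcal B(s)$ has $z(s,q)\ge0$, and the set at which some has $z(s,q)\le0$. Both are closed, by compactness of the set of tests. Both are nonempty, and they cover the interval, so they intersect. At a common point, mix the two tests.
\end{proof}

\begin{proof}[Proof of the theorem]
Apply Lemma \ref{ivt} to
\begin{equation}\label{zdef}
z(s,q)=\E[(\theta-s+\gamma)q],
\end{equation}
which is nonnegative at $s=\gamma$ and nonpositive at $s=1+\gamma$. The resulting lottery and $\alpha=s-\gamma$ form an equilibrium. The claim for convex costs follows from Lemma \ref{coarse}.
\end{proof}

\subsection{Two Estimates}
Markov's inequality gives, for every test $q$ and $r>0$,
\begin{equation}\label{markov}
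\E\big[|q-\one_s|\,\one\{\theta\ne s\}\big]\le R_s(q)/r+\Pr(0<|\theta-s|<r).
\end{equation}
Every $q\in\mathcal B(s)$ has $R_s(q)\le\eps(C)$. An atomless $F$ is uniformly continuous, so in that case $\|q-\one_s\|\to0$ as $\eps(C)\to0$, uniformly over $s$ and $q\in\mathcal B(s)$.

Next, let $O$ be the outcome of using tests $q_i$ with probabilities $\lambda_i$ at cutoff $s'$, and let $s\in Z$. Then
\begin{equation}\label{dist}
d(O,O_s)\le|s'-s|+3\sum_i\lambda_i\|q_i-q_s\|.
\end{equation}
It suffices to treat one test $q$. Couple $q$ and $q_s$ through a common uniform variable, so that the decisions differ with probability $D=\|q-q_s\|$. This event contributes at most $2D$. When both tests fail, the actions differ by $|s'-s|$. If both pass with positive probability, let $y$ and $y_s$ be the certified means. Since $\E[(\theta-y_s)(1-q_s)]=0$, that event contributes at most
\[\E[1-q]\,|y-y_s|=\big|\E[(\theta-y_s)(q_s-q)]\big|\le D.\]

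\subsection{Proposition \ref{separable} Proof}
\begin{proof}
The friction is at most $\kappa\max c$, so it vanishes with $\kappa$.

\emph{Step 1: best replies are threshold tests.} Let $s\in[\gamma,\mu+\gamma]$ and $q\in\mathcal B(s)$. Put $p=\E[q]$ and $m=\E[(\mu-\theta)q]$. The posterior means of $q$ are $y_L=\mu-m/p$ and $y_H=\mu+m/(1-p)$. By \eqref{markov}, for small $\kappa$ we have $p=F(t)$ for some $t$ in the interior of $T$. Moreover, $y_L$ and $y_H$ lie in a compact subinterval of $(0,1)$ that is independent of $\kappa$, $s$ and $q$. Up to a constant, the sender's payoff is
\[p(s-\mu)+m-\kappa\,[\,p\,c(y_L)+(1-p)\,c(y_H)\,].\]
Its derivative in $m$ is $1-\kappa[c'(y_H)-c'(y_L)]$, which is positive for small $\kappa$. Moving $q$ toward $\one_t$ holds $p$ fixed and raises $m$ at rate $R_t(q)$. Optimality therefore forces $R_t(q)=0$, so $q=\one_t$.

\emph{Step 2: the first-order condition.} Parametrize threshold tests by $p=F(t)$. Since $F^{-1}$ is continuous, $x_L$ and $x_H$ are continuously differentiable in $p$, with
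\begin{equation}\label{deriv}
\frac{dx_L}{dp}=\frac{t-x_L}{p},\qquad\frac{dx_H}{dp}=\frac{x_H-t}{1-p}.
\end{equation}
The derivative of the payoff in $p$ is then $s-t-\kappa h(t)$. A best reply thus satisfies $t+\kappa h(t)=s$.

\emph{Step 3: this equation has at most one solution in $T$.} By convexity, $\ell(y,t)$ is nondecreasing in $y$ for $y\le t$ and nonincreasing in $y$ for $y\ge t$. So for $t<t'$ in $T$,
\begin{align*}
\ell(x_L(t'),t')&\ge\ell(x_L(t),t')=\ell(x_L(t),t)+c'(x_L(t))(t'-t),\\
\ell(x_H(t'),t')&=\ell(x_H(t'),t)+c'(x_H(t'))(t'-t)\le\ell(x_H(t),t)+c'(x_H(t'))(t'-t).
\end{align*}
With $\Delta=c'(x_H(\max T))-c'(x_L(\min T))$, subtraction gives
\begin{equation}\label{onesided}
h(t')-h(t)\ge-\Delta\,(t'-t).
\end{equation}
Hence $t+\kappa h(t)$ is strictly increasing on $T$ when $\kappa\Delta<1$. A best reply exists, so for every $s\in[\gamma,\mu+\gamma]$ we have $\mathcal B(s)=\{\one_t\}$, where $t$ is the unique solution in $T$ of $t+\kappa h(t)=s$.

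\emph{Step 4: equilibrium.} Every equilibrium has $s\ge\gamma$. For small $\kappa$, \eqref{bayes} gives $\gamma\E[\bar q]\ge I(\gamma)-\kappa\max c>0$, so $\alpha=\E[\theta\mid\text{silence}]$. Certified means are at least $s>\alpha$, and $\mu$ is an average of them and $\alpha$. Thus $\alpha\le\mu$ and $s\in[\gamma,\mu+\gamma]$. By Step 3, the sender uses $\one_t$ with $t+\kappa h(t)=s=x_L(t)+\gamma$. This is \eqref{star}.

Conversely, let $t\in T$ solve \eqref{star}. Then $s=x_L(t)+\gamma$ lies in $[\gamma,\mu+\gamma]$ and equals $t+\kappa h(t)$. So $\one_t$ is the best reply at $s$, and Bayes' rule holds.
\end{proof}

\subsection{Corollary \ref{unique} Proof}
\begin{proof}
The derivative $f/F$ of the concave function $\log F$ is bounded on $T$. By \eqref{slope}, $\xi'\ge\eta$ almost everywhere on $T$ for some $\eta>0$. By \eqref{onesided}, $\xi+\kappa h$ is strictly increasing on $T$ when $\kappa\Delta<\eta$. Theorem \ref{exist} and Proposition \ref{separable} now give exactly one outcome. Since $\xi(t_\kappa)-\xi(t^*)=-\kappa h(t_\kappa)$, we have $|t_\kappa-t^*|\le\kappa\max_T|h|/\eta$. If $f$ is continuous at $t^*$, then $\xi'(t^*)$ exists and is at least $\eta$. The expansion follows from the same identity and the continuity of $h$.
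\end{proof}

\subsection{Lemma \ref{design} Proof}
\begin{proof}
The maps $x_L$ and $x_H$ are increasing bijections from $(0,1)$ onto $(0,\mu)$ and $(\mu,1)$. Let $A=1+\int_0^1g\,dF>0$. Define $c_0$ by \eqref{gauge} and $c_0(\mu)=A$. Both branches tend to $A$ at $\mu$, so $c_0$ is continuous on $(0,1)$.

Differentiate the left branch in $p=F(t)$ and use \eqref{deriv}:
\begin{equation}\label{left}
c_0'(x_L(t))=\frac{g(t)-c_0(x_L(t))}{t-x_L(t)}=-b(t),
\end{equation}
where, after integrating by parts,
\[b(t)=\frac{1+\int_0^tg\,dF-g(t)F(t)}{I(t)}=\frac{1-\int_0^tg'(u)F(u)\,du}{I(t)}.\]
Since $I(t)\le1$ and $|g'|\le1/4$, we have $b\ge3/4$. Therefore
\[b'(t)=-\frac{F(t)}{I(t)}\,[\,g'(t)+b(t)\,]<0.\]
So $c_0'$ is continuous, negative and strictly increasing on $(0,\mu)$. On the right branch,
\begin{equation}\label{right}
c_0'(x_H(t))=\frac{c_0(x_H(t))}{x_H(t)-t}=\frac{A}{\E[(\theta-t)^+]},
\end{equation}
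which is continuous, positive and strictly increasing. Hence $c_0$ is strictly convex on $(0,1)$. By \eqref{left}, its tangent at $x_L(t)$ takes the value $g(t)$ at $t$. By \eqref{right}, its tangent at $x_H(t)$ vanishes at $t$. Thus $h=g$.

If the density is continuous and positive, then $x_L$ and $x_H$ are $C^1$ in $t$ with positive derivatives. In that case $c_0''$ is continuous and positive away from $\mu$.

It remains to remove the kink at $\mu$ and the poles at $0$ and $1$. Keep $c=c_0$ on the compact intervals $x_L(T)$ and $x_H(T)$. Extend outward by strictly convex quadratics that match the value and slope, and also the second derivative in the $C^2$ case. On the gap $[y_1,y_2]$ between the two intervals, strict convexity gives
\[c_0'(y_1)<\frac{c_0(y_2)-c_0(y_1)}{y_2-y_1}<c_0'(y_2).\]
There is therefore a smooth function on $[y_1,y_2]$, with positive derivative, that runs from $c_0'(y_1)$ to $c_0'(y_2)$ and whose average is the middle term. Its derivatives at the two ends can be any positive numbers. Use it as $c'$ on the gap, and finally subtract the constant $c(\mu)$. None of these changes affects $h$ on $T$.
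\end{proof}

\subsection{Theorem \ref{select} Proof}
\begin{proof}
Write $\eps_n=\eps(C_n)$.

(i) The set $L$ is closed by a diagonal argument. Take equilibria along a subsequence, with cutoffs $s_n\to s\ge\gamma$ and average tests $\bar q_n$. Every test $q$ used in the $n$th equilibrium, and hence also $\bar q_n$, satisfies
\begin{equation}\label{regret}
R_s(q)\le\eps_n+|s_n-s|\to0.
\end{equation}
By \eqref{markov}, $\bar q_n$ converges in $L^1$ to $\one_s$ on $\{\theta\ne s\}$. By \eqref{bayes}, $\E[\bar q_n]\to I(s)/\gamma$. It follows that $F(s-)\le I(s)/\gamma\le F(s)$, so $s\in Z$. The same two facts determine the limit of $\bar q_n$ on any atom at $s$. Hence $\|\bar q_n-q_s\|\to0$.

Now let $[u,v]$ be a crossing, and take $z$ from \eqref{zdef}. Since $F$ is continuous at $u$, \eqref{markov} implies that, uniformly over best replies $q$ at $u$ under $C_n$,
\[z(u,q)\to z(u,\one_u)=F(u)\,(\gamma-\xi(u)).\]
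The same holds at $v$, and the two limits have strictly opposite signs. For large $n$, Lemma \ref{ivt} gives $s_n\in[u,v]$ and a lottery over two best replies with $z(s_n,\bar q_n)=0$. Then $\gamma\E[\bar q_n]\ge I(u)-\eps_n>0$. Thus $s_n-\gamma=\E[\theta\mid\text{silence}]$ lies in $[0,1]$, and we have an equilibrium. Any limit point of $(s_n)$ lies in $L\cap[u,v]$.

(ii) If $F$ is atomless, \eqref{markov} and \eqref{regret} show that all tests used converge uniformly to $q_s=\one_s$. If the costs are convex, Lemma \ref{coarse} lets us assume that the sender uses the single test $\bar q_n$, which converges to $q_s$ by (i). In both cases \eqref{dist} gives convergence of outcomes, and hence of the receiver's payoff. The sender's payoff is within $\eps_n$ of $\mu-\gamma+I(s_n)$.

(iii) The set $K$ is nonempty because crossings exist, and it is a compact subset of $(0,1)$. No component of $(0,1)\setminus K$ contains a crossing. So on each component we can choose $\sigma\in\{-1,1\}$ with $\sigma(\xi-\gamma)\ge0$ throughout. Put $g=0$ on $K$, and
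\[g(t)=\begin{cases}\sigma\,(t-u)^2(v-t)^2/8&\text{on a component $(u,v)$ with $u,v\in K$,}\\ \sigma\operatorname{dist}(t,K)^2/8&\text{on the two outer components,}\end{cases}\]
extended continuously to $0$ and $1$. Off $K$, we have $|g|\le\operatorname{dist}(\cdot,K)^2/8$ and $|g'|\le\operatorname{dist}(\cdot,K)/4$. Hence $g\in C^1[0,1]$, with $g'=0$ on $K$ and $|g|,|g'|\le1/4$.

Lemma \ref{design} supplies $c$ with $h=g$ on $T$. On $K$ we have $\xi+\kappa g=\gamma$, while off $K$ we have $\sigma(\xi+\kappa g-\gamma)>0$. So the solution set of \eqref{star} is $K$ for every $\kappa>0$. For $t\in K$, using $\one_t$ with $\alpha=x_L(t)=t-\gamma$ yields $O_t$. Proposition \ref{separable} completes the proof.
\end{proof}

\subsection{Corollaries \ref{iff} and \ref{given} Proofs}
\begin{proof}[Proof of Corollary \ref{iff}]
Suppose $Z=\{s\}$. Cutoffs lie in the compact set $[\gamma,1+\gamma]$, so Theorem \ref{select}(i) and (ii) give convergence to $O_s$. This outcome is Pareto-worst by Proposition \ref{free}.

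If $Z$ contains $s<s'$, then $O_{s'}$ is not Pareto-worst, because the sender's payoff $\mu-\gamma+I(\cdot)$ is strictly increasing. It is a limit by Theorem \ref{select}(iii) with $K=Z$.

If the sign changes more than once, there are crossings $[u,v]$ and $[v,w]$ with $v\notin Z$. Every limit set then has two points, and the outcome at the larger one is not Pareto-worst.
\end{proof}

\begin{proof}[Proof of Corollary \ref{given}]
A solution of \eqref{star} differs from its cutoff by $O(\kappa)$, so $L$ is the set of limits of such solutions. If $h(t)=0$, then $t$ is a solution for every $\kappa$. Otherwise $h$ has the sign of $h(t)$ near $t$, so any solution $u$ near $t$ has $(\gamma-\xi(u))h(t)>0$. Conversely, given such a point $u\in T$, the continuous function $\xi+\kappa h-\gamma$ has opposite signs at $t$ and $u$ for all small $\kappa$. A solution lies between them.
\end{proof}

\subsection{Theorem \ref{rate} Proof}
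\begin{proof}
\emph{The bound.} Write $\eps=\eps(C)$. We have $\underline f\le1\le\bar f$, and $\eta\le1$ because $0\le\xi(t)\le t$. Since $\xi$ has slope one beyond $1$, the slope condition holds on $(0,\infty)$. Thus $Z=\{s^*\}$.

Take an equilibrium with cutoff $s$. If $s\ge1$, the free test $q\equiv1$ has zero loss and is the only element of $\mathcal B(s)$. Then $s=\mu+\gamma=s^*$ and $O=O_{s^*}$. So suppose $\gamma\le s<1$. For $q\in\mathcal B(s)$, put $D=\|q-\one_s\|$. Then
\[\eps\ge R_s(q)=\int_0^\infty\E\big[|q-\one_s|\,\one\{|\theta-s|>r\}\big]dr\ge\int_0^\infty(D-2\bar fr)^+dr=\frac{D^2}{4\bar f}.\]
Hence $D\le2\sqrt{\bar f\eps}$. By \eqref{bayes},
\[F(s)\,|\gamma-\xi(s)|=\big|\gamma\,(F(s)-\E[\bar q])-R_s(\bar q)\big|\le2s\sqrt{\bar f\eps}+\eps.\]
If $s\ge\sqrt\eps$, divide by $F(s)\ge\underline fs$ to obtain $|\gamma-\xi(s)|\le3\sqrt{\bar f\eps}/\underline f$. If $s<\sqrt\eps$, the same bound holds because $\gamma$ and $\xi(s)$ both lie in $[0,s]$. Therefore
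\[|s-s^*|\le\frac{3\sqrt{\bar f\eps}}{\eta\underline f}.\]
Each test used satisfies $\|q-q_{s^*}\|\le2\sqrt{\bar f\eps}+\bar f|s-s^*|$. By \eqref{dist},
\[d(O,O_{s^*})\le4\bar f\,|s-s^*|+6\sqrt{\bar f\eps}\le\frac{18\,\bar f^{3/2}}{\eta\underline f}\sqrt\eps.\]

\emph{Sharpness.} Let $F$ be uniform and $\gamma=1/4$, so that $s^*=1/2$. Let $V(\pi)$ be the variance of $G_\pi$, let $v_0=1/16-w^2/4$, and define
\[C_w=w^2V+(1-w^2)(V-v_0)^+.\]
This is a continuous, strictly increasing, convex function of the separable cost $V$, and it is zero at $V=0$. So it is admissible and convex. Since $V(\one_t)=t(1-t)/4\le1/16$,
\[\eps(C_w)\le\frac{w^2}{16}+\frac{w^2}{4}\le\frac{w^2}{3}.\]

For a test $q$ with $p=\E[q]\in(0,1)$ and $m=\E[(1/2-\theta)q]$, we have $V(q)=m^2/(p(1-p))$. Maximizing over $m$ gives
\[\E[(s-\theta)q]-V(q)=p\left(s-\tfrac12\right)+m-\frac{m^2}{p(1-p)}\le p\left(s-\tfrac12\right)+\frac{p(1-p)}4,\]
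with equality for $q=\one_p$. The outer inequality also holds for $p\in\{0,1\}$. At $s=t/2+1/4$, the right side is maximized by $p=t$. So $\one_t$ is a best reply at this cutoff under the cost $V$.

Now $C_w\ge V-(1-w^2)v_0$, with equality whenever $V\ge v_0$. Also, $V(\one_t)\ge v_0$ when $|t-1/2|\le w$. For such $t$, therefore, $\one_t$ is a best reply under $C_w$ as well. Bayes' rule holds because $\alpha=s-\gamma=t/2=x_L(t)$. At $t=1/2+w$, the certification decision differs from that in $O_{1/2}$ with probability $w$.
\end{proof}

\subsection{Proposition \ref{dyeprop} Proof}
\begin{proof}
Let $q$ be the probability of silence when disclosure is possible. The sender earns
\[\delta\alpha+(1-\delta)\,[\,\mu+I(\alpha)-R_\alpha(q)\,]-C(\pi).\]
Her best replies are thus those of the main model at $s=\alpha$, under the admissible cost $C/(1-\delta)$. Bayes' rule requires $z(\alpha,\bar q)=0$, where
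\[z(\alpha,q)=\delta(\mu-\alpha)+(1-\delta)\E[(\theta-\alpha)q].\]
This is nonnegative at $\alpha=0$ and nonpositive at $\alpha=1$, so Lemma \ref{ivt} gives an equilibrium. In any equilibrium,
\[(1-\delta)I(\alpha)-\delta(\mu-\alpha)=(1-\delta)R_\alpha(\bar q)\in[0,\eps(C)],\]
because $\min_q\{(1-\delta)R_\alpha(q)+C(q)\}\le\eps(C)$. The left side has slope at least $\delta$ in $\alpha$ and vanishes at $\alpha^*$. This proves the bound.

If $F$ is atomless, \eqref{markov} and the coupling behind \eqref{dist} give convergence to the outcome of $\one_{\alpha^*}$. When $C\equiv0$, the last display forces $\alpha=\alpha^*$ and $\bar q=\one_{\alpha^*}$. So in every free-learning equilibrium the sender earns $\mu$, and the receiver learns at least whether disclosure occurred. That is all he learns when she uses $\one_{\alpha^*}$.
\end{proof}

\end{document}
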